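# On the Optimal Robustness of Bijective and Disentangling Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how robustly an encoder can be both bijective and disentangling. The data set may be a continuum: any $k$-dimensional simplicial complex with $N$ faces and $c$ categories, with no embedding condition. For every encoding dimension $n\ge\max\{2,2k+1\}$ and input dimension $m\ge C\sqrt N$, we construct a ReLU encoder that is injective on the whole complex, keeps disjoint faces at distance 1, and linearly separates each category with margin 1. Its codes lie in a ball whose radius has order
$$c^{2/(n-1)}+\big(N\,c^{\max\{2-k,0\}/(n-1)}\big)^{1/(n-k)}.$$
Neither this order nor the range of $n$ can be improved by any continuous map. For complexes of bounded degree, the encoder can also be made bi-Lipschitz with distortion of optimal order. The construction proves the thick-embedding conjecture of Gromov and Guth, without its hypothesis of bounded degree.

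## 1 Introduction

An encoder gives data a representation of lower dimension. Huang (2022) singled out two properties of such a representation. It should be bijective, so that the data can be reconstructed, and it should disentangle the data, so that each category is linearly separable from the others.

The main result of that paper, its theorem 8, obtains both properties for a finite data set. It assumes an *embedding condition*, namely that the data lie in a subspace of small dimension, and it requires the input dimension $m$ to be large enough. The encoding dimension grows with the number of polytopes needed to cover the categories. No bound is given on how close two codes may be, so a tiny noise could destroy both properties.

This paper removes the embedding condition, replaces finite sets by polyhedra, and lowers the encoding dimension to the least possible value. Its main subject is the noise. If codes must tolerate noise of unit order, we show that the radius needed to hold them has the worst-case order
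$$R^*=c^{\frac{2}{n-1}}+\Big(N\,c^{\frac{(2-k)_+}{n-1}}\Big)^{\frac1{n-k}}. \tag{1.1}$$
Here $k$ is the dimension of the data, $N$ the number of faces, $c$ the number of categories, $n$ the encoding dimension, and $t_+=\max\{t,0\}$.

### 1.1 Research Methodology

We treat the problem as one of thick embedding. Kolmogorov and Barzdin (1967) placed any graph of bounded degree with $N$ vertices in a ball of radius $O(\sqrt N)$ in $\mathbb R^3$, with nonadjacent edges at distance at least 1. The closest earlier work is that of Gromov and Guth (2012). For $k$-dimensional complexes of bounded degree and $n\ge2k+1$, their theorem 2.1 gives the radius
$$O\big(N^{1/(n-k)}(\log N)^{2k+2}\big),$$
and they conjectured that the logarithm can be removed. We know of no earlier proof for $k\ge2$.

Their construction starts from a random map. We instead build each coordinate as a smoothed step function, with values chosen greedily. Several ingredients are borrowed:

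- Families of steps in which each point is bad for at most $k$ families go back to Kolmogorov (1957) and Ostrand (1965).
- Routing along coordinate directions is classical for graphs (Leighton & Rosenberg, 1986).
- Placing the heaviest item first is the scheduling rule of Graham (1969).
- The perturbation at unit scale in theorem 2 adapts the second step of Gromov and Guth.
- The lower bound combines their slicing argument with the packing argument of Dudley (1974) and Bronshtein and Ivanov (1975).

### 1.2 Arrangements and Contributions

Section 2 defines polyhedral data and robust codes, and shows how an encoder realizes a piecewise linear map (lemma 2).

Section 3 constructs bijective maps into boxes (theorem 1), which settles the conjecture above (corollary 1). It also gives a bi-Lipschitz version (theorem 2).

Section 4 adds disentangling. It contains the main result (theorem 3) and the matching lower bound (theorem 4). Section 5 is a discussion.

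### 1.3 Several Notes

1. Unless otherwise stated, $n\ge2k+1$ and $r=n-k$. We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ is the Euclidean norm or the size of a set.
2. The letter $C$ denotes positive constants depending only on $n$, which may change from line to line. A constant $C_\Delta$ may also depend on $\Delta$.
3. The local lemma (Erdős & Lovász, 1975): suppose that finitely many events each have probability at most $p$, and that each is mutually independent of all but $d$ others. If $ep(d+1)\le1$, then with positive probability none occurs.
4. A consequence of John's theorem: a convex body in $\mathbb R^{n-1}$ of volume $A$ lies in a rectangular box of volume at most $CA$.
5. The van Kampen–Flores theorem (see Matoušek, 2003): the $k$-skeleton of a $(2k+2)$-simplex has no continuous injection into $\mathbb R^{2k}$.
6. Expander graphs (see Hoory et al., 2006): there is $\eta>0$ such that, for every large even $M$, some 3-regular graph on $M$ vertices has at least $\eta M$ edges across every bisection.
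7. Topological expanders (Evra & Kaufman, 2016): for each $k\ge2$ there are $\eta>0$ and arbitrarily large finite pure $k$-dimensional complexes of uniformly bounded degree with the following property. Every continuous map to $\mathbb R^k$ has a fiber meeting at least an $\eta$ fraction of the $k$-faces.

Notes 4 to 7 are used only for lower bounds.

## 2 Encoder for Polyhedral Data

**Definition 1.** As in Huang (2022), an *encoder* is a feedforward ReLU network whose layer widths satisfy
$$m>n_1>n_2>\dots>n_d>n. \tag{2.1}$$
Here $m$ is the input dimension and $n$ is the encoding dimension.

**Definition 2.** Let $2\le c\le N$. A *$(k,N,c)$ data set* is the union $D\subset\mathbb R^m$ of a geometric simplicial complex $K$ of dimension at most $k$ with at most $N$ nonempty faces. The complex is partitioned into at least two and at most $c$ disjoint nonempty subcomplexes, whose unions $D_j$ are the *categories*.

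Finite data sets are the case $k=0$. The *degree* of $K$ is the largest number of faces containing one vertex. We identify a face with its set of vertices. For $x\in D$, let $(x_v)$ be its barycentric coordinates, and put
$$\rho(x,y)=\sum_v|x_v-y_v|. \tag{2.2}$$
Thus $\rho(x,y)\le2$, with equality exactly when $x$ and $y$ lie in disjoint faces.

**Definition 3.** A continuous map $f:D\to\mathbb R^n$ is a *robust code of radius $R$* if its image lies in a ball of radius $R$ and the following hold.

1. The map $f$ is injective, hence bijective onto its image.
2. If $x$ and $y$ lie in disjoint faces, then $|f(x)-f(y)|\ge1$.
3. For each $j$, some affine function $\ell_j$ with unit gradient is at least $1$ on $f(D_j)$ and at most $-1$ on $f(D\setminus D_j)$.

**Remark.** Suppose that noise of norm less than $1/2$ is added to $f(x)$. The signs of the $\ell_j$ still give the category of $x$. Moreover, any nearest code $f(y)$ comes from a point $y$ whose smallest face shares a vertex with that of $x$. So $1/R$ measures the relative noise that the code tolerates.

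### 2.1 Geometric Knowledge

**Lemma 1.** *Let $Y\subset\mathbb R^p$ be a finite union of simplices of dimension at most $k$. Almost every linear map $\mathbb R^p\to\mathbb R^n$ is injective on $Y$.*

*Proof.* For two of the simplices $s,t$, the differences $x-y$ with $x\in s$ and $y\in t$ span a subspace of dimension at most $2k+1\le n$. Almost every linear map is injective on each of these finitely many subspaces. ∎

### 2.2 Basic Principles

We say that a map on $D$ *has $P$ pieces* if $D$ is a union of at most $P$ simplices, each contained in a face, on each of which the map is affine.

**Lemma 2.** *If $f:D\to[0,\infty)^n$ has $P$ pieces and $m\ge C\sqrt P$, then some encoder agrees with $f$ on $D$.*

*Proof.* By lemma 1, the first layer can compute an affine map $x\mapsto z\in\mathbb R^n$ that is injective and has positive coordinates on $D$. We may therefore regard $D$ as a subset of $(0,\infty)^n$.

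Describe each piece $s$ by at most $2n+1$ affine inequalities $\ell_{s,j}(z)\le0$. The function
$$d_s(z)=\sum_j(\ell_{s,j}(z))_+$$
vanishes exactly on $s$. Let $f_s$ be an affine map that agrees with $f$ on $s$.

We claim that $f_{s,i}-\lambda d_s\le f_i$ on $D$ for all $s$ and all coordinates $i$, once $\lambda$ is large. The hyperplanes $\ell_{s,j}=0$ cut each piece into polytopes on which both sides are affine, so it suffices to check their finitely many vertices. At such a vertex, either $d_s>0$, or the vertex lies in $s$ and equality holds. This proves the claim, and hence
$$f_i=\max\Big\{0,\ \max_s\,(f_{s,i}-\lambda d_s)\Big\}\quad\text{on }D. \tag{2.3}$$

Divide the pieces into $W=\lceil\sqrt P\rceil$ groups of size at most $W$. The layers carry $z$ and one running maximum $M$ for each group and each coordinate, initially zero. These values are nonnegative, so ReLUs pass them unchanged. Three layers process one piece from every group. They compute the terms of $d_s$, then $(f_{s,i}-\lambda d_s-M)_+$, and then add the latter to $M$.

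After $W$ such rounds, at most $W$ more rounds take the maximum over the groups. This realizes equation 2.3 with $d\le CW$ hidden layers of width $w$, where $n\le w\le CW$. Add zero units so that hidden layer $j$ has width $w+d+1-j$. Equation 2.1 then holds whenever $m>w+d$. ∎

## 3 Face-Address Way

In this section categories play no role. The complex $K$ has dimension at most $k$, at most $N$ faces, and union $D$. We fix real numbers $a_1,\dots,a_n\ge1$ such that
$$\prod_{i\in S}a_i\ge N\quad\text{for every }S\subseteq[n]\text{ with }|S|=r, \tag{3.1}$$
and write $a=\max_i a_i$. The goal is to encode $D$ in a box with sides $Ca_1,\dots,Ca_n$.

### 3.1 Preliminaries

**Definition 4.** A *flag on $S\subseteq[n]$* is a family $(s_i)_{i\in S}$ of nonempty faces with $s_i\subseteq s_j$ whenever $i<j$. Given integer-valued functions $\xi_i$ on the faces, the *address* of the flag consists of $S$ and the numbers $(\xi_i(s_i))_{i\in S}$.

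**Lemma 3.** *There are functions $\xi_1,\dots,\xi_n$ on the faces, with integer values $1\le\xi_i\le Ca_i$, that have the following property. If $|S|=r$ and two flags $(s_i)$ and $(t_i)$ on $S$ have the same address, then $s_i=t_i$ for some $i\in S$.*

*Proof.* For an address $\alpha$ on $S$, let $\mathcal F(\alpha)$ be the set of faces that contain all members of some flag with address $\alpha$. When $S$ is empty, this is the set of all faces. Put
$$q(\alpha)=N\Big/\prod_{i\in S}(2a_i).$$
Call $\alpha$ *light* if $|\mathcal F(\alpha)|\le q(\alpha)$. Call it *private* if there is an index $i\in S$ at which all flags with address $\alpha$ have the same face.

We construct $\xi_1,\xi_2,\dots$ in order, so that every address is light or private. The empty address is light. Suppose that $\xi_1,\dots,\xi_{i-1}$ have been constructed. Every extension of a private address is private, so only the light addresses on subsets of $[i-1]$ need attention.

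**Step 1: weights.** Let $\mu(s)$ be the number of faces containing $s$. A face containing a member of $\mathcal F(\alpha)$ is itself in $\mathcal F(\alpha)$, and each face has fewer than $2^{k+1}$ nonempty subfaces. For light $\alpha$, counting pairs gives
$$\sum_{s\in\mathcal F(\alpha)}\mu(s)\le2^{k+1}q(\alpha). \tag{3.2}$$
Also, a face $s$ belongs to $\mathcal F(\alpha)$ for at most $2^{(k+1)n}$ addresses $\alpha$. Indeed, in a flag inside $s$, each index is either absent or carries a nonempty subset of $s$.

**Step 2: assignment.** Assign the values $\xi_i(s)$ in order of nonincreasing $\mu(s)$. At any moment, the *load* of a pair $(\alpha,b)$ is the total weight of the faces of $\mathcal F(\alpha)$ already assigned the value $b$. Give $s$ a value $b$ such that
$$\text{load}(\alpha,b)\le\frac{q(\alpha)}{4a_i}\quad\text{for every light }\alpha\text{ with }s\in\mathcal F(\alpha). \tag{3.3}$$
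By equation 3.2, each such $\alpha$ excludes fewer than $2^{k+3}a_i$ values. An admissible value therefore exists among the first $\lceil2^{(k+1)n+k+3}a_i\rceil$ positive integers.

**Step 3: verification.** Let $\alpha'$ extend a light address $\alpha$ by the value $b$ at index $i$. Let $E$ be the set of faces $s\in\mathcal F(\alpha)$ with $\xi_i(s)=b$. The last face of any flag with address $\alpha'$ belongs to $E$. So $\alpha'$ is light if $E$ is empty, and private if $|E|=1$.

If $|E|\ge2$, consider the member of $E$ assigned last. By the order of assignment, its weight is at most the preceding load of $(\alpha,b)$. That load satisfies equation 3.3. Hence
$$|\mathcal F(\alpha')|\le\sum_{s\in E}\mu(s)\le\frac{q(\alpha)}{2a_i}=q(\alpha'),$$
and $\alpha'$ is light. This completes the induction.

Finally, if $|S|=r$, equation 3.1 gives $q(\alpha)<1$. The address of a flag on $S$ cannot be light, so it is private. ∎

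### 3.2 Bijective Capability

Each point will display an address in $r$ of its $n$ coordinates. Two points may use different sets of coordinates, so we also write the name of the set into every coordinate.

**Lemma 4.** *There is a map $g:D\to\prod_i[0,Ca_i]$, with at most $C$ pieces in each face, such that*
$$\|g(x)-g(y)\|_\infty\ge1\quad\text{whenever }\rho(x,y)=2, \tag{3.4}$$
*and $|g(x)-g(y)|\le Ca\,\rho(x,y)$ for all $x,y\in D$.*

*Proof.* **Step 1: safe indices.** Put
$$\delta=\frac1{(n+1)(k+1)},\qquad\theta_i=(n+1-i)\delta,\qquad I_i=\Big(\theta_i-\frac\delta2,\ \theta_i+\frac\delta2\Big).$$
The intervals $I_1,\dots,I_n$ are disjoint and lie in $(0,1/(k+1))$. Consider a probability vector with at most $k+1$ nonzero entries. Call $i$ *safe* for it if no entry lies in $I_i$. The largest entry is at least $1/(k+1)$, so at most $k$ indices are unsafe.

For $x\in D$, let $s_i(x)=\{v:x_v>\theta_i\}$. These are nonempty faces, and $s_1(x)\subseteq\dots\subseteq s_n(x)$.

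**Step 2: construction.** Subdivide $K$ barycentrically a bounded number of times. We obtain a complex $K'$ on each face of which every coordinate $x_v$ varies by less than $\delta/2$. Let $(\lambda_u(x))$ be the barycentric coordinates of $x$ in $K'$. The *carrier* of $x$ is the set of vertices $u$ with $\lambda_u(x)>0$.

Number the $r$-subsets of $[n]$ from $1$ to $T=\binom nr$. For each vertex $u$ of $K'$, choose an $r$-set $S(u)$ of indices that are safe for the coordinates of $u$ in the original complex $K$. Let $\nu(u)$ be the number of $S(u)$. By the choice of $K'$,
$$s_j(z)=s_j(u)\quad\text{if }j\in S(u)\text{ and }z\text{ lies in a face of }K'\text{ containing }u. \tag{3.5}$$
With $\xi_i$ from lemma 3, define
$$G_i(u)=T\xi_i(s_i(u))+\nu(u),\qquad g_i(x)=\frac1\delta\int_{I_i}\max\{G_i(u):\lambda_u(x)>\theta\}\,d\theta. \tag{3.6}$$
The maximum is always over a nonempty set. Thus $g_i(x)$ is a convex combination of the numbers $G_i(u)$ over the carrier of $x$, and $0\le g_i\le Ca_i$. If $i$ is safe for $(\lambda_u(x))$, the integrand is constant, and $g_i(x)$ equals one of those numbers.

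**Step 3: separation.** Suppose that $\|g(x)-g(y)\|_\infty<1$. Since $n>2k$, some index $i$ is safe for both $(\lambda_u(x))$ and $(\lambda_u(y))$. Then $g_i(x)=G_i(u)$ and $g_i(y)=G_i(u')$ for vertices $u,u'$ of the respective carriers. These integers differ by less than 1, so they are equal. Reducing modulo $T$ gives $S(u)=S(u')=:S$.

For $j\in S$, equation 3.5 shows that $s_j$ takes the same value at $x$ and at all vertices of its carrier. The same holds for $y$. Therefore
$$g_j(x)\in T\xi_j(s_j(x))+[1,T],\qquad g_j(y)\in T\xi_j(s_j(y))+[1,T].$$
Distinct intervals of this form are at distance at least 1. So the flags $(s_j(x))_{j\in S}$ and $(s_j(y))_{j\in S}$ have the same address. By lemma 3, $s_j(x)=s_j(y)$ for some $j$. Hence $x_v>0$ and $y_v>0$ for some $v$, which means $\rho(x,y)<2$. This proves equation 3.4.

**Step 4: regularity.** In a face of $K'$, the map $g$ is affine wherever the order of the numbers $\lambda_u(x)$ and the endpoints of the $I_i$ is fixed. Triangulating these regions gives at most $C$ pieces in each face of $K$.

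The integrands in equation 3.6 for $x$ and $y$ differ only when $\theta$ lies between $\lambda_u(x)$ and $\lambda_u(y)$ for some $u$. Thus
$$|g(x)-g(y)|\le Ca\sum_u|\lambda_u(x)-\lambda_u(y)|.$$
Within one face of $K$, this is at most $Ca\,\rho(x,y)$, because the subdivision is a fixed one.

For general $x,y$ with $\rho(x,y)<2$, let $z$ have coordinates proportional to $\min\{x_v,y_v\}$. It shares a face with each of $x$ and $y$, and both $\rho(x,z)$ and $\rho(y,z)$ are at most $\rho(x,y)$. The bound follows by the triangle inequality. When $\rho(x,y)=2$, it follows from the size of the box. ∎

**Theorem 1.** *Under equation 3.1, there is an injective map $f:D\to\prod_i[0,Ca_i]$ with $CN$ pieces, under which disjoint faces have images at distance at least 1.*

*Proof.* The graph $\{(g(x),x):x\in D\}$ is a finite union of simplices of dimension at most $k$. By lemma 1, there is a linear map $A$, injective on the graph, so close to $(y,x)\mapsto2y$ that $f(x)=A(g(x),x)$ satisfies $|f-2g|\le1/2$ on $D$. Equation 3.4 gives the required distance, and a translation puts the image in the box. ∎

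**Corollary 1.** *Let $n\ge2k+1$. Every $k$-dimensional simplicial complex with $N$ faces embeds in a ball of radius $CN^{1/(n-k)}$ in $\mathbb R^n$, with disjoint faces at distance at least 1.*

*Proof.* Realize the complex in some Euclidean space and take every $a_i=N^{1/r}$. ∎

**Remark.** Corollary 1 is the conjecture in section 2.1 of Gromov and Guth (2012). Their constant was allowed to depend on the degree, whereas ours depends only on $n$.

### 3.3 Distance-Preserving Capability

Theorem 1 gives no lower bound for two nearby points. Bounded degree supplies one at every scale.

**Theorem 2.** *Suppose that equation 3.1 holds and that $K$ has degree at most $\Delta$. There is a map $f:D\to\prod_i[0,C_\Delta a_i]$ with $C_\Delta Na^k$ pieces such that*
$$\rho(x,y)\le|f(x)-f(y)|\le C_\Delta a\,\rho(x,y)\quad\text{for all }x,y\in D.$$

*Proof.* **Part 1: a random perturbation.** Multiply the map $g$ of lemma 4 by 7. Then $\|g(x)-g(y)\|_\infty\le6$ implies $\rho(x,y)<2$.

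Color the vertices of $K$ with $M=\Delta^2+\Delta+1$ colors, so that distinct vertices within graph distance 2 get distinct colors. Let $\chi(x)\in[0,1]^M$ list the sums of the $x_v$ over the color classes. Then $\|\chi(x)-\chi(y)\|_1\le\rho(x,y)$, with equality if $\rho(x,y)<2$.

Triangulate $\mathbb R^n\times[0,1]^M$ by the standard triangulation of unit cubes. Its vertices are the integer points $w=(w',w'')$, with hat functions $\phi_w$. Put $\Phi_w(x)=\phi_w(g(x),\chi(x))$. Choose independent uniform vectors $\zeta_w\in[0,1]^n$ and define
$$F(x)=\sum_w\Phi_w(x)(w'+\zeta_w)=g(x)+\sum_w\Phi_w(x)\zeta_w. \tag{3.7}$$
Then $F-g$ takes values in $[0,1]^n$, and $F$ is $C_\Delta a$-Lipschitz for $\rho$. Under $(g,\chi)$, each piece of $g$ has an image of dimension at most $k$ and diameter at most $C_\Delta a$. This image meets at most $C_\Delta a^k$ unit cubes, which gives the number of pieces.

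**Part 2: the lower bound.** If $\|g(x)-g(y)\|_\infty\ge2$, then $|F(x)-F(y)|\ge1\ge\rho(x,y)/2$. Every other pair lies in one of the sets
$$X_u=\{x:\|g(x)-u\|_\infty\le3\},\qquad u\in\mathbb Z^n.$$
Any two points of $X_u$ satisfy $\rho<2$, so $X_u$ is covered by at most $(k+1)\Delta$ faces. Only the $\Phi_w$ with $\|w'-u\|_\infty\le4$ can be nonzero on $X_u$. Hence $X_u$ is a union of at most $C_\Delta$ polytopes, of dimension at most $k$, on each of which $\Phi=(\Phi_w)$ is affine.

For $x,y\in X_u$, the differences $b=\Phi(x)-\Phi(y)$ therefore lie in at most $C_\Delta$ subspaces of dimension at most $2k+1$. These subspaces are not random. Since $\sum_wb_w=0$,
$$F(x)-F(y)=L_ub:=\sum_{\|w'-u\|_\infty\le4}b_w(w'-u+\zeta_w),\qquad\|L_u\|\le C_\Delta.$$

Let $E_u$ be the event that $|L_ub|<\varepsilon$ for some unit vector $b$ in one of these subspaces. A fixed unit vector has an entry $b_w$ of size at least $1/C_\Delta$. Conditioning on all variables except that $\zeta_w$ gives $\Pr(|L_ub|\le t)\le C_\Delta t^n$. The unit sphere of each subspace has an $\varepsilon$-net of size at most $C\varepsilon^{-2k}$. Consequently, for $\varepsilon<1$,
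$$\Pr(E_u)\le C_\Delta\varepsilon^{n-2k}\le C_\Delta\varepsilon.$$

Only finitely many $X_u$ are nonempty, and $E_u$ is mutually independent of the events $E_{u'}$ with $\|u-u'\|_\infty>8$. By the local lemma, for some $\varepsilon>0$ depending only on $n$ and $\Delta$, we can choose the $\zeta_w$ so that no $E_u$ occurs. For $x,y\in X_u$ we have $\chi(x)-\chi(y)=\sum_wb_ww''$, and so
$$\rho(x,y)=\|\chi(x)-\chi(y)\|_1\le C_\Delta|b|\le C_\Delta\varepsilon^{-1}|F(x)-F(y)|.$$
A constant multiple of $F$ is the required map. ∎

## 4 Disentangling Mechanism

From now on $n\ge\max\{2,2k+1\}$. We give each category a thin box tangent to a paraboloid, and encode the category inside that box. This is why section 3 allowed unequal sides.

### 4.1 Main Results

**Lemma 5.** *Suppose that $R\ge1$, $\sqrt R\le b_j\le R$, and $\sum_jb_j^{n-1}\le2R^{n-1}$. Put*
$$B_j=[0,b_j]^{n-1}\times[0,b_j^2/R].$$
*There are affine maps $A_j$, changing distances by a factor of at most $C$ in either direction, such that the sets $A_j(B_j)$ lie in a ball of radius $CR$. Each of these sets is separated from the union of the others by a slab of width $1/C$.*

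*Proof.* Order the $b_j$ nonincreasingly. Choose $y_j\in\mathbb R^{n-1}$ successively, with $|y_j|\le9\sqrt nR$ and $|y_j-y_i|\ge3\sqrt n\,b_i$ for $i<j$. This is possible because the excluded balls occupy at most a fraction $2/3^{n-1}<1$ of the available ball. Define
$$\tau_j(y)=\frac{|y|^2-|y-y_j|^2}{R},\qquad A_j(y,t)=\big(y_j+y,\ \tau_j(y_j+y)+t\big).$$
Each $\tau_j$ is affine, with gradient of norm at most $C$ and $|\tau_j(y_j)|\le CR$. This gives the claims about distances and radius.

Let $\ell_i(y,z)=z-\tau_i(y)$, whose gradient also has norm at most $C$. At a point $(y',z)=A_j(y,t)$ of $A_j(B_j)$,
$$\ell_i(y',z)=t+\frac{|y'-y_i|^2-|y'-y_j|^2}{R}.$$
For $j=i$, this is at most $b_i^2/R$. For $j\ne i$, put $b=\max\{b_i,b_j\}$. Then $|y'-y_j|\le\sqrt n\,b$ and $|y'-y_i|\ge2\sqrt n\,b$, so $\ell_i\ge3nb^2/R\ge b_i^2/R+1$. ∎

**Theorem 3.** *Let $D\subset\mathbb R^m$ be any $(k,N,c)$ data set, let $n\ge\max\{2,2k+1\}$, and let $R^*$ be given by equation 1.1.*

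*(a) If $m\ge C\sqrt N$, some encoder with encoding dimension $n$ is a robust code of $D$ of radius $CR^*$. In particular, it is bijective on $D$ and disentangles $D$.*

*(b) If the degree is at most $\Delta$ and $m\ge C_\Delta\sqrt{N(R^*)^k}$, some encoder $f$ with encoding dimension $n$ is a robust code of radius $C_\Delta R^*$ and also satisfies*
$$\rho(x,y)\le|f(x)-f(y)|\le C_\Delta R^*\rho(x,y)\quad\text{for all }x,y\in D. \tag{4.1}$$

*Proof.* **Part 1: the boxes.** Write $R=R^*$. Let category $j$ have $N_j$ faces, and put
$$b_j=\max\big\{\sqrt R,\ (RN_j)^{1/(r+1)}\big\}.$$
Since $N_j\le R^r$, we have $\sqrt R\le b_j\le R$. The shortest side of $B_j$ is $b_j^2/R\ge1$, and any $r$ sides have product at least $b_j^{r+1}/R\ge N_j$. So the sides of $B_j$ satisfy equation 3.1 for category $j$.

Let $\beta=(n-1)/(r+1)$, so that $(1-\beta)/\beta=(2-k)/(n-1)$. By concavity when $\beta<1$, and by superadditivity when $\beta\ge1$,
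$$\sum_jN_j^\beta\le c^{(1-\beta)_+}N^\beta=\Big(Nc^{\frac{(2-k)_+}{n-1}}\Big)^\beta\le R^{r\beta}.$$
Also $c\le R^{(n-1)/2}$. Hence
$$\sum_jb_j^{n-1}\le cR^{(n-1)/2}+R^\beta\sum_jN_j^\beta\le2R^{n-1},$$
and lemma 5 applies.

**Part 2: the encoder.** Apply theorem 1 to each category and divide by its constant. This gives injections $f_j:D_j\to B_j$ that keep disjoint faces at distance at least $1/C$. Define $f=A_j\circ f_j$ on $D_j$, and then multiply $f$ by a large constant.

By lemma 5, the result is a robust code of radius $CR$, and it has $CN$ pieces. Translate it into the positive orthant and apply lemma 2. This proves (a).

For (b), use theorem 2 in place of theorem 1. All sides of the boxes are at most $R$, so there are at most $C_\Delta NR^k$ pieces, and equation 4.1 holds within each category. Points of different categories have $\rho=2$, and the distance between their codes lies between $2$ and $C_\Delta R$. ∎

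**Remark.** The case $k=0$ contains theorem 8 of Huang (2022), without the embedding condition and with encoding dimension 2 for any number of categories.

### 4.2 Optimality

**Definition 5.** The *overlap number* of a complex is the largest $\omega$ such that every continuous map from it to $\mathbb R^k$ has a fiber meeting $\omega$ pairwise disjoint faces.

**Lemma 6.** *Suppose that $D$ has exactly $c\ge2$ categories, each with overlap number at least $\omega$. Every robust code of $D$ of radius $R$ satisfies*
$$CR\ge c^{2/(n-1)}\qquad\text{and}\qquad CR^r\ge\omega\,c^{(r+1)/(n-1)}.$$

*Proof.* The margins force $R\ge1$. Let $Z_j$ be the closed $1/2$-neighborhood of $f(D_j)$, and let $Q$ be the convex hull of all the $Z_j$. We may assume that $Q$ lies in the ball of radius $2R$ about the origin.

Let $u_j$ be the gradient of $\ell_j$. This function is positive on $Z_j$ and negative on every other $Z_i$. Consider the cap $Q_j=Q\cap\{\ell_j>0\}$. Its depth $h_j=\max_Q\ell_j$ lies in $[1,4R]$. Let $V_j$ be the $(n-1)$-dimensional volume of its orthogonal projection along $u_j$.

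**Step 1: most caps are narrow.** By Carathéodory's theorem, a point of $Q$ is a convex combination of $n+1$ points of $\bigcup_iZ_i$. If it lies in $Q_j$, one of those points lies in $Z_j$. So it belongs to at most $n+1$ caps.

A ray from a point of $Q_j$ in direction $u_j$ meets $\partial Q\cap Q_j$. Hence $V_j$ is at most the area of $\partial Q\cap Q_j$. Surface area is monotone for convex bodies, so
$$\sum_jV_j\le(n+1)\operatorname{area}(\partial Q)\le CR^{n-1}. \tag{4.2}$$

**Step 2: most caps are shallow.** Choose $p_j\in Z_j$ with $\ell_j(p_j)=h_j$. Then $\langle u_j,p_j-p_i\rangle\ge h_j$ for $i\ne j$. Choose $t_j>0$ so that $q_j=p_j+t_ju_j$ has norm $3R$; necessarily $t_j\ge R$. If $i\ne j$ and $h_i,h_j\ge h$, then
$$\langle q_i-q_j,\ p_i-p_j\rangle\ge|p_i-p_j|^2+2Rh\ge2\sqrt{2Rh}\,|p_i-p_j|.$$
Thus $|q_i-q_j|\ge2\sqrt{2Rh}$. Packing on the sphere of radius $3R$ gives
$$\#\{j:h_j\ge h\}\le C(R/h)^{(n-1)/2}. \tag{4.3}$$

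By equations 4.2 and 4.3, for a suitable constant each of the bounds
$$V_j\le CR^{n-1}/c,\qquad h_j\le CRc^{-2/(n-1)}$$
fails for fewer than $c/2$ indices. Fix $j$ satisfying both. Since $h_j\ge1$, the first conclusion follows.

**Step 3: slicing.** By note 4, $Z_j$ lies in a rectangular box with sides $h_j$ and $e_1\le\dots\le e_{n-1}$, where $\prod_ie_i\le CV_j$. Let $\pi$ project onto the axes of the $k$ largest $e_i$. A fiber of $\pi$ meets the box in a set of $r$-dimensional volume at most
$$h_je_1\cdots e_{r-1}\le h_j(CV_j)^{(r-1)/(n-1)}\le CR^rc^{-(r+1)/(n-1)}.$$

Some fiber of $\pi\circ f$ meets $\omega$ pairwise disjoint faces of category $j$. This gives $\omega$ points of $f(D_j)$, at mutual distances at least 1, in one fiber of $\pi$. The open balls of radius $1/2$ about them are disjoint and lie in $Z_j$. Comparing $r$-dimensional volumes in that fiber proves the second conclusion. ∎

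**Theorem 4.** *For $k\le1$, let $N\ge2$ be arbitrary. For $k\ge2$, let $N$ belong to a suitable infinite set depending only on $k$. For every $2\le c\le N$ and $m\ge2k+1$, there is a $(k,N,c)$ data set in $\mathbb R^m$, of degree at most $C$, all of whose robust codes have radius at least $R^*/C$.*

*Proof.* By lemma 1, every finite complex of dimension at most $k$ can be realized in $\mathbb R^{2k+1}\subseteq\mathbb R^m$. So it suffices to specify abstract complexes.

Let $k\le1$. For every $M\ge1$, there is a complex of bounded degree with at most $M$ faces and overlap number at least $M/C$. For $k=0$, take $M$ points. For $k=1$ and bounded $M$, take one point. For $k=1$ and large $M$, take a graph of note 6 on $2\lfloor M/5\rfloor$ vertices. Given a continuous real function on it, bisect the vertices by their values. Every edge across the bisection meets the median level, and a fixed fraction of these edges are pairwise disjoint.

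Use $c$ disjoint copies with $M=\lfloor N/c\rfloor$ as the categories. Lemma 6 gives $CR\ge c^{2/(n-1)}$ and $CR^r\ge Nc^{(2-k)/(n-1)}$, as required.

For $k\ge2$, we have $R^*=c^{2/(n-1)}+N^{1/r}$. Let $N$ be twice the number of faces of a complex of note 7. Since that complex is pure and has bounded degree, its overlap number is at least $N/C$. By lemma 6, two disjoint copies force $CR\ge N^{1/r}$. Likewise, $c$ categories of one point each force $CR\ge c^{2/(n-1)}$. Take the example with the larger bound. ∎

**Remark.** The range of $n$ in theorem 3 is also optimal. By note 5, bijectivity can be impossible when $n\le2k$. When $n=1$, three categories cannot each be separated from the rest. The factor $R^*$ in equation 4.1 is optimal for robust codes too, because $\rho\le2$ bounds the radius by twice the Lipschitz constant.

### 4.3 Comparison with Earlier Results

The first two rows below treat one complex without categories. The last row includes disentangling. Constant factors are omitted.

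| Result | Degree | Radius |
|---|---|---|
| Gromov and Guth (2012) | bounded | $N^{1/(n-k)}(\log N)^{2k+2}$ |
| Corollary 1 | arbitrary | $N^{1/(n-k)}$ |
| Theorems 3 and 4 | arbitrary | $R^*$, with a matching lower bound |

An et al. (2015) and Dirksen et al. (2022) make data linearly separable with ReLU layers whose width depends on the data, rather than in a fixed encoding dimension. Memorization results, such as Vardi et al. (2022) and Yang and Yang (2026), bound the size of a network that fits finitely many labels. They do not address injectivity on a continuum or the spacing of its codes.

## 5 Discussion

Equation 1.1 shows how bijectivity and disentangling interact. The margins alone cost $c^{2/(n-1)}$, and robust bijectivity alone costs $N^{1/(n-k)}$. For points and curves, asking for both multiplies the second cost by a power of $c$. For data of dimension at least two, the worst-case costs simply add.

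We do not claim that the condition $m\ge C\sqrt N$ is optimal. For $k=0$, it can be lowered to $m\ge CN^{1/3}$. One projects the data to a line and uses the known realization, on an interval, of a piecewise linear function with $6W^2L$ breakpoints in width $6W+2$ and depth $2L$ (see lemma 2.4 of Yang & Yang, 2026). The least input dimension for $k\ge1$ is left open, as is the question of whether equation 4.1 holds without a bound on the degree.
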